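# Sharp Limits for Multi-fold Cross Validation in Gaussian Least Squares Problems

Claude

*Autonomous unpublished manuscript*

**Summary:** We study cross validation among least squares estimators of a multivariate normal mean on affine subspaces. To every distribution of the split we attach an explicit number $L^*$. An oracle inequality with remainder $O(1/n)$ holds for all collections with at most $e^{Ld}$ models of each dimension $d$ if and only if $L<L^*$. From $L^*$ on, a remainder that is logarithmic in the number of models cannot be avoided. For ten-fold cross validation $e^{L^*}\approx1.1656$. The same threshold governs regression with Gaussian errors, given a fixed number of folds on which the design is nearly balanced. For selection among all subsets of $D$ coordinates of the mean, at most $s\le D/2$ of them nonzero, every scheme with $B$ splits has maximal risk at least a constant times $(s/n)B\big((D/s)^{2/(B+2)}-1\big)$. This is attained for suitable $n$, with the exact constant if $B$ and $D/s$ tend to infinity.

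*Key words and phrases:* Cross validation, oracle inequality, lower bound, sparsity

## 1 Introduction

Suppose that $X_1,\ldots,X_n$ are independent $N(\theta_0,I)$-vectors in $\mathbb R^D$, and that $\theta_0$ is to be estimated under square Euclidean loss. We are given a finite collection $\{\Theta_k:k\in\mathcal K\}$ of affine subspaces, called models. Write $d_k$ for the dimension of $\Theta_k$ and $\Pi_k$ for the orthogonal projection onto it. The least squares estimator $\theta_k(\mathbb P)$ is the image under $\Pi_k$ of the mean of the empirical distribution $\mathbb P$.

A *split* is a nonconstant vector $S\in\{0,1\}^n$. Its zeros mark a training sample of size $n^0$ and its ones a test sample of size $n^1$, with empirical distributions $\mathbb P_S^0$ and $\mathbb P_S^1$. A *scheme* is a probability distribution on the splits that does not depend on the data, and $\mathrm E_S$ is the average under the scheme. Cross validation selects a minimizer $\hat k$ of

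$$k\mapsto \mathrm E_S\int\big\|x-\theta_k(\mathbb P_S^0)\big\|^2\,d\mathbb P_S^1(x).\tag{1.1}$$

The outcome can be judged by averaging the losses, by averaging the estimators, or by refitting. Accordingly $R_k$ denotes one of

$$\mathrm E_S\big\|\theta_k(\mathbb P_S^0)-\theta_0\big\|^2,\qquad \big\|\mathrm E_S\theta_k(\mathbb P_S^0)-\theta_0\big\|^2,\qquad \big\|\theta_k(\mathbb P)-\theta_0\big\|^2.\tag{1.2}$$

All theorems below hold for each of the three choices.

**Example 1.1 (folds).** Divide the observations into $V$ folds of equal size. A scheme is *based on $V$ folds* if every training sample is a union of folds. The induced distribution on $\{0,1\}^V$ is its *pattern*. The *$(V,v)$-scheme* gives equal weight to all unions of $v$ folds. The choice $v=V-1$ is ordinary $V$-fold cross validation, and $V=n$ gives the exhaustive schemes, including leave-one-out.

**Example 1.2 (all subsets).** Take one model for each $I\subset\{1,\ldots,D\}$, consisting of the vectors that vanish outside $I$.

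Van der Vaart, Dudoit and van der Laan (2006) bound the risk of cross validation among arbitrary estimators by a multiple of an oracle risk plus a remainder. The remainder has order $\log\#\mathcal K/n$ in bounded regression (their Corollary 4.2). In the present model it has order $(\log\#\mathcal K)^2/n$, for a penalized version of (1.1) (their Corollary 7.2). These corollaries involve the scheme only through the sample sizes. At the end of their Section 7 the authors observe that such a remainder may be pessimistic for related estimators, and that it gives nothing in Example 1.2. We determine when the remainder can be removed, and what cross validation can achieve in Example 1.2. Both answers depend on how many splits are used.

Say that a collection has *complexity at most* $L\ge0$ if $\#\{k:d_k=d\}\le e^{Ld}$ for every $d\ge0$. The inequality that one would like to have is

$$\mathrm ER_{\hat k}\le A\,R^*,\qquad R^*=\min_{k\in\mathcal K}\Big(\|\Pi_k\theta_0-\theta_0\|^2+\frac{d_k+1}{n}\Big).\tag{1.3}$$

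Here $R^*$ is the risk of the best full-sample estimator plus $1/n$, and $A$ should depend on $L$ and the scheme only. We prove that (1.3) holds for all collections of complexity at most $L$ exactly when $L$ is less than a number $L^*$, which we call the *capacity* of the scheme. Ten-fold cross validation, for instance, can handle $1.16^d$ models of dimension $d$, but not $1.17^d$. In the second case its risk can be of order $D/n$ while $R^*=1/n$.

In Example 1.2, with at most $s\le D/2$ nonzero coordinates, the best maximal risk over all schemes with $B$ splits is, for suitable $n$, of order

$$\frac sn\,B\Big(\Big(\frac Ds\Big)^{2/(B+2)}-1\Big).$$

The lower bound holds for every $n$. Thus a single split cannot beat $s^{1/3}D^{2/3}/n$, whatever its size, and the minimax rate requires of the order of $\log(D/s)$ splits.

The closest earlier results concern penalized least squares. Birgé and Massart (2001) obtain an inequality of the form (1.3) for every finite $L$, with a penalty that grows with $L$. The limits found here therefore belong to cross validation and not to the estimation problem. Birgé and Massart (2007) show that too small a penalty makes the risk explode, and Theorem 2.3 is a counterpart of this phenomenon for splitting schemes.

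For cross validation, Li (1987) proves optimality of leave-one-out under a summability condition that excludes exponentially many good models. Shao (1993) and Zhang (1993) show, for a fixed number of models, that small training samples act as a heavy penalty. Shao also gives a sufficient number of splits for consistency, and Feng and Yu (2019) extend this to growing collections. Arlot and Lerasle (2016) prove oracle inequalities in density estimation with remainders that depend on $\log\#\mathcal K$, and find that the number of folds enters the variance through factors such as $1+4/(V-1)$. The lower bounds of Nachum et al. (2026) concern estimating the risk of one algorithm. We know of no earlier exact threshold for cross validation over exponential collections, nor of a determination of its best sparse rate as a function of the number of splits.

Several of our tools are borrowed. The upper bound in Section 2 sums exponential moments over the models, as in Barron and Cover (1991). The converse uses the random covering argument of Shannon (1959). That cross validation of a univariate mean leads to Student's statistic goes back to Stone (1974). Exponential losses caused by estimating a variance from few degrees of freedom occur, in other forms, in Baraud et al. (2009) and Verzelen (2012).

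Throughout, $\chi_B^2$ is a chi-square variable with $B$ degrees of freedom, $\chi_B$ is its root, and $\bar\Phi$ is the standard normal tail function. Section 2 establishes the threshold and Section 3 computes it. Section 4 treats all subsets and Section 5 regression. The longer proofs are in Section 6.

## 2 Oracle inequalities

Let $u=n^{-1/2}(1,\ldots,1)^T$. For $j=0,1$ let $a_S^j\in\mathbb R^n$ have coordinates $(\sqrt n/n^j)1_{S_i=j}$. Define

$$M=\mathrm E_S\big(a_S^0a_S^{0T}-a_S^0a_S^{1T}-a_S^1a_S^{0T}\big),\qquad w=\mathrm E_Sa_S^1,\qquad\omega=\|w\|^2,\qquad\mu=\mathrm E_S\frac n{n^0}.$$

Since $u^Ta_S^j=1$, $a_S^{0T}a_S^1=0$ and $\|a_S^0\|^2=n/n^0$, we have

$$u^TMu=-1,\qquad \operatorname{tr}M=\mu,\qquad\omega\ge1.\tag{2.1}$$

For the three choices in (1.2), let $H$ be $\mathrm E_Sa_S^0a_S^{0T}$, $(\mathrm E_Sa_S^0)(\mathrm E_Sa_S^0)^T$ and $uu^T$, respectively. In each case $\operatorname{tr}H\le\mu$. Also $H\ge gg^T$ for a vector $g$ with $\|g\|\ge1$, namely $g=\mathrm E_Sa_S^0$ or $g=u$.

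Put $\beta_k=\sqrt n\|\Pi_k\theta_0-\theta_0\|$. Minimizing (1.1) is the same as minimizing

$$G_k=n\,\mathrm E_S\int\Big(\|x-\theta_k(\mathbb P_S^0)\|^2-\|x-\theta_0\|^2\Big)\,d\mathbb P_S^1(x).$$

**Lemma 2.1** *Let $e_1,\ldots,e_{d_k}$ be an orthonormal basis of the linear space parallel to $\Theta_k$. Write $\sqrt n(\Pi_k\theta_0-\theta_0)=\beta_ke_0$ and $\xi_j=\big(e_j^T(X_i-\theta_0)\big)_{i\le n}$, omitting $j=0$ if $\beta_k=0$. Then the $\xi_j$ are independent standard normal vectors, and*

$$G_k=\beta_k^2-2\beta_kw^T\xi_0+\sum_{j=1}^{d_k}\xi_j^TM\xi_j,\qquad nR_k=\beta_k^2+\sum_{j=1}^{d_k}\xi_j^TH\xi_j.\tag{2.2}$$

**Proof:** The $e_j$ are orthonormal, and $f=\sqrt n\big(\theta_k(\mathbb P_S^0)-\theta_0\big)$ equals $\beta_ke_0+\sum_{j\ge1}(a_S^{0T}\xi_j)e_j$. The contribution of the split $S$ to $G_k$ is $\|f\|^2-2\sum_{j\ge0}(f^Te_j)(a_S^{1T}\xi_j)$. Now average over $S$. For the refitted estimator replace $a_S^0$ by $u$ in $f$. □

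Let $\Lambda(t)=\frac12\log\det(I+2tM)$ if $I+2tM$ is positive definite, and $\Lambda(t)=-\infty$ otherwise. Then $\mathrm Ee^{-t\xi^TM\xi}=e^{-\Lambda(t)}$ for a standard normal $\xi$. The *capacity* of the scheme is

$$L^*=\max_{0\le t\le1/(2\omega)}\Lambda(t).\tag{2.3}$$

The function $\Lambda$ is finite and strictly concave on an open interval around $0$, and tends to $-\infty$ at its right end. Because $\Lambda'(0)=\mu>0$, the maximum is positive. It is attained at a unique point $t_*>0$ of this interval.

**Theorem 2.2** *Let $A>1$ and $0<t\le(1-1/A)/(2\omega)$. Suppose that $I+2t(M-H/A)$ is positive definite, with determinant $e^{2\lambda}$. Then*

$$\mathrm ER_{\hat k}\le A\min_{k\in\mathcal K}\Big(\|\Pi_k\theta_0-\theta_0\|^2+\frac{\mu d_k}n\Big)+\frac A{tn}\log\sum_{k\in\mathcal K}e^{-\lambda d_k}.$$

**Proof:** For every $k$ we have $G_{\hat k}\le G_k$, and hence

$$\frac{nR_{\hat k}}A\le G_k+\frac1t\log\sum_{j\in\mathcal K}e^{t(nR_j/A-G_j)}.\tag{2.4}$$

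By Lemma 2.1, $\mathrm EG_k=\beta_k^2+\mu d_k$ and

$$\mathrm Ee^{t(nR_j/A-G_j)}=e^{-t\beta_j^2(1-1/A-2t\omega)}e^{-\lambda d_j}\le e^{-\lambda d_j}.$$

Take expectations in (2.4) and use Jensen's inequality. □

For every $A>1$ we have $\lambda>0$ when $t$ is small. The remainder is then at most a multiple of $\log\#\mathcal K/n$, without a penalty or a bound on $\theta_0$. The main theorem says when the logarithm can be dropped.

**Theorem 2.3** *Fix a scheme and $L\ge0$.*

*(i) If $L<L^*$, then there exists $A$ such that $\mathrm ER_{\hat k}\le AR^*$ for every $D$, every $\theta_0\in\mathbb R^D$ and every collection of complexity at most $L$.*

*(ii) If $L\ge L^*$, then for every $A>0$ there exist $c>0$ and $D_0$ with the following property. For each $D\ge D_0$ there are $\theta_0\in\mathbb R^D$ and a collection of complexity at most $L$, with $\log\#\mathcal K\le1+LD$, such that*

$$\mathrm ER_{\hat k}\ge AR^*+\frac{cD}n.$$

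*If $L>L^*$, we can take $\theta_0=0$ and include the model $\{0\}$, so that $R^*=1/n$. If $\Lambda'(t_*)=0$, all models can be taken to be coordinate subspaces.*

**Proof of (i):** Choose $0<t<1/(2\omega)$ with $\Lambda(t)>L$. For large $A$, Theorem 2.2 applies with $\lambda>L$. The sum in its remainder is then at most $1/(1-e^{L-\lambda})$. Enlarge $A$ to absorb this constant and $\mu$. □

Part (ii) is proved in Section 6. It shows that from the capacity on, no leading constant can compensate for a remainder of smaller order than $\log\#\mathcal K/n$. Cross validation then gains at most a constant factor over the sample mean, whose risk is $D/n$.

For a scheme based on folds $F_1,\ldots,F_V$, all vectors $a_S^j$ lie in the span of the orthonormal vectors $\sqrt{V/n}\,1_{F_l}$. In this basis $M$, $H$ and $w$ are those of the pattern, viewed as a scheme for $V$ observations. Hence $L^*$ and the constants in Theorem 2.3 depend on the scheme only through its pattern, and not on $n$.

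## 3 Capacities of splitting schemes

**Theorem 3.1** *Let $r$ be the dimension of the span of $u$ and the splits in the support of the scheme, so that $r\le B+1$ if there are $B$ splits. Then*

$$L^*\le\frac r2\log\Big(1+\frac\mu r\Big)-\frac12\log(1+\mu).\tag{3.1}$$

*For the $(V,v)$-scheme equality holds, with $r=V$ and $\mu=V/v$, and $\Lambda'(t_*)=0$.*

**Proof:** The matrix $M$ vanishes on the orthogonal complement of the span. Take an orthonormal basis of the span that starts with $u$. By (2.1), Hadamard's inequality and the inequality of arithmetic and geometric means,

$$\Lambda(t)\le\frac12\log(1-2t)+\frac{r-1}2\log\Big(1+\frac{2t(1+\mu)}{r-1}\Big)$$

whenever the left side is finite. The right side is maximal at $2t=\mu(r-1)/\big((1+\mu)r\big)<1$, where it equals the bound in (3.1).

For the $(V,v)$-scheme, work in $\mathbb R^V$. Both $w$ and $M$ are invariant under permutations of the folds. Therefore $w=u$, $\omega=1$ and $M=-uu^T+\frac{1+\mu}{V-1}(I-uu^T)$. The last display is then an equality, and the maximizer is admissible in (2.3). □

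**Example 3.2 ($V$-fold cross validation).** For $v=V-1$,

$$e^{L^*}=\Big(\frac V{V-1}\Big)^{V/2}\sqrt{\frac{V-1}{2V-1}}.$$

This is about $1.1547$ for $V=2$ and $1.1656$ for $V=10$. It tends to $\sqrt{e/2}\approx1.1658$ as $V\to\infty$.

**Example 3.3 (single split).** Here $\xi^TM\xi=x^2-2xy$, for independent centered normal variables $x$ and $y$ with variances $n/n^0$ and $\omega=n/n^1$. Integrating out $y$ first gives $e^{2\Lambda(t)}=1+2t(1-2t\omega)n/n^0$. Thus $t_*=1/(4\omega)$ is a stationary point, and

$$L^*=\frac12\log\Big(1+\frac{n^1}{4n^0}\Big).$$

Holding out a tenth of the data once gives $L^*\approx0.0137$. Ten-fold cross validation has the same sample sizes, and $L^*\approx0.1532$.

**Example 3.4 (large training samples).** The bound (3.1) is at most $\frac12\big(\mu-\log(1+\mu)\big)$. If every training sample contains at least half of the data, then $e^{L^*}\le e/\sqrt3<1.57$. No such scheme satisfies (1.3) for all collections with at most $2^d$ models of dimension $d$, however many splits it uses.

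## 4 All subsets

Consider Example 1.2. For integers $B\ge1$ and $1\le s\le D/2$, put

$$\psi=B\Big(\Big(\frac Ds\Big)^{2/(B+2)}-1\Big).$$

For a given scheme let $\rho$ be the supremum of $\mathrm ER_{\hat k}$ over all $\theta_0$ with at most $s$ nonzero coordinates.

**Theorem 4.1** *There are universal constants $0<c<C<\infty$ such that the following hold.*

*(i) For every $n\ge2$, every scheme with at most $B$ splits has $\rho\ge c\,s\psi/n$.*

*(ii) There is a positive integer $n_0\le4B(\psi+1)^2$ such that, for every multiple $n$ of $n_0$, some scheme with $B$ splits has $\rho\le C\,s\psi/n$.*

*As $\min(B,D/s)\to\infty$, both $c$ and $C$ can be replaced by $1+o(1)$, uniformly in $n$.*

In (i) the sizes, overlaps and weights of the splits are arbitrary, and they may depend on $s$. The scheme in (ii) also uses $s$: its training samples contain a fraction of order $1/\psi$ of the data.

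For fixed $B$ the rate is $s^{B/(B+2)}D^{2/(B+2)}/n$, so every additional split improves the exponent. The benchmark for unrestricted estimators is $2s\log(D/s)/n$ as $D/s\to\infty$ (see Donoho et al. (1992)). With $x=2\log(D/s)/(B+2)$,

$$\frac{\psi}{2\log(D/s)}=\frac B{B+2}\,\frac{e^x-1}x.$$

Let $D/s\to\infty$, with $n$ as in (ii). Then the best scheme attains the order of the benchmark if and only if $B/\log(D/s)$ stays bounded away from zero. It attains the constant if and only if $B/\log(D/s)\to\infty$.

The reason is that (1.1) decides on each coordinate separately, and without using the scale of the noise. With $B$ splits this decision can be no better than a Student test with $B$ degrees of freedom. The proof of (i) uses nothing else. It therefore remains valid if any multiple of $\mathrm E_S\|\theta_k(\mathbb P_S^0)\|^2$ is added to the criterion, as in (7.1) of van der Vaart et al. (2006). It also covers the bias correction of Burman (1989) and the $V$-fold penalties of Arlot (2008) with any deterministic multiplier, with $B=V$.

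## 5 Least squares regression

Now let $(X_i,Y_i)$ be i.i.d. with $Y_i=\theta_0(X_i)+\varepsilon_i$, where the errors are standard normal and independent of the design points. Let $\|\cdot\|$ be the $L_2$-norm of the design distribution, and assume $\|\theta_0\|<\infty$. The models are finite-dimensional affine spaces of square integrable functions, and $\Pi_k$ is the $L_2$-projection. The estimator $\theta_k$ is the least squares fit, and $\hat k$ minimizes the average squared prediction error on the test samples. The quantities $R_k$ and $R^*$ are defined by (1.2) and (1.3).

Fix $V$ and a pattern with capacity $L^*$, and let $n$ be any multiple of $V$. Call a linear space $\mathcal W$ of functions *$\eta$-balanced* if

$$\Big|\frac Vn\sum_{i\in F_l}f(X_i)^2-\|f\|^2\Big|\le\eta\|f\|^2,\qquad f\in\mathcal W,\quad l=1,\ldots,V.$$

Write $\mathrm E_\varepsilon$ for the expectation given the design points.

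**Theorem 5.1** *The following hold with constants that do not depend on $n$ or on the design distribution.*

*(i) If $L<L^*$, then there exist $A$ and $\eta>0$ with the following property. For every $\theta_0$ and every collection of complexity at most $L$, we have $\mathrm E_\varepsilon R_{\hat k}\le AR^*$ on the event that the linear span of $\Theta_k-\theta_0$ is $\eta$-balanced for each $k$.*

*(ii) If $L\ge L^*$, then for every $A>0$ there exist $c,\eta>0$ and $D_0$ with the following property. Every linear subspace $\mathcal W$ of $L_2$ of dimension $D\ge D_0$ contains a function $\theta_0$ and a collection of complexity at most $L$ such that $\mathrm E_\varepsilon R_{\hat k}\ge AR^*+cD/n$ on the event that $\mathcal W$ is $\eta$-balanced.*

**Example 5.2 (Gaussian covariates).** Suppose that the $X_i$ are centered Gaussian vectors and that all functions are linear. For $q\le N$, the singular values of a standard Gaussian $N\times q$ matrix lie within $\sqrt q+y$ of $\sqrt N$ with probability at least $1-2e^{-y^2/2}$ (Davidson and Szarek (2001), Theorem II.13). Hence, for $\eta\le1$, a space of dimension at most $\eta^2n/(36V)$ is $\eta$-balanced except with probability $2Ve^{-\eta^2n/(72V)}$. By a union bound, the events in the theorem have probability exponentially close to one when $\max_kd_k$, respectively $D$, is at most a sufficiently small multiple of $n$.

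## 6 Proofs

### 6.1 Collections at and above the capacity

**Lemma 6.1** *Let $U_{ij}$ be i.i.d. copies of a variable $U$ for which $\kappa(\tau)=\log\mathrm Ee^{-\tau U}$ is finite on an open interval containing $0$ and a point $t>0$. Suppose that $-\kappa'(t)<\gamma'$ and $t\kappa'(t)-\kappa(t)<L$. Then there are an integer $J$ and deterministic sets $\mathcal C_d\subset\{1,\ldots,J\}^d$ with $\#\mathcal C_d\le e^{Ld}$ such that, as $d\to\infty$,*

$$\mathrm P\Big(\min_{(j_1,\ldots,j_d)\in\mathcal C_d}\sum_{i=1}^dU_{ij_i}\le\gamma'd\Big)\to1.$$

**Proof:** The functions $\kappa_J(\tau)=\mathrm E\log\big(J^{-1}\sum_{j\le J}e^{-\tau U_{1j}}\big)$ are convex and differentiable, and $\kappa_J\le\kappa$ by Jensen's inequality. The variables

$$\log\Big(\frac1J\sum_{j\le J}e^{-\tau U_{1j}}\Big)+\frac\tau J\sum_{j\le J}U_{1j}$$

are nonnegative and tend almost surely to $\kappa(\tau)+\tau\mathrm EU$. Fatou's lemma now gives $\kappa_J\to\kappa$ on the interval, and convexity gives $\kappa_J'(t)\to\kappa'(t)$. Fix $J$ and $L'$ with $-\kappa_J'(t)<\gamma'$ and $t\kappa_J'(t)-\kappa_J(t)<L'<L$.

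Put $p_{ij}=e^{-tU_{ij}}/\sum_{j'\le J}e^{-tU_{ij'}}$. Given the array $(U_{ij})$, draw letters $j_i^*$ independently with probabilities $p_{ij}$. Unconditionally the pairs $\big(U_{ij_i^*},\log(Jp_{ij_i^*})\big)$ are i.i.d. and integrable, with means $-\kappa_J'(t)$ and $t\kappa_J'(t)-\kappa_J(t)$. Let $\mathcal G$ be the random set of words $(j_1,\ldots,j_d)$ such that

$$\sum_iU_{ij_i}\le\gamma'd,\qquad\prod_ip_{ij_i}\le J^{-d}e^{L'd}.$$

By the law of large numbers, $(j_1^*,\ldots,j_d^*)\in\mathcal G$ with probability tending to one. So, with probability tending to one, the conditional probability of this event given the array is at least $1/2$. This forces $\#\mathcal G\ge\frac12J^de^{-L'd}$.

Let $\mathcal C_d$ consist of $\lfloor e^{Ld}\rfloor$ independent uniform words, independent of the array. It misses a set of this size with probability at most $\exp\big(-\frac12\lfloor e^{Ld}\rfloor e^{-L'd}\big)$, which tends to zero. By Fubini's theorem some deterministic $\mathcal C_d$ meets $\mathcal G$ with at least the same probability as the random one. □

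**Lemma 6.2** *Let $L\ge L^*$ and $\gamma>0$, or let $L>L^*$ and $\gamma=0$. Put $c_0=e^{-2L-3}$. There exist $J\in\mathbb N$, $\beta\ge0$ and $c_1>0$ for which the following holds. For every $D$ with $d=\lfloor(D-1)/(2J)\rfloor\ge1$, there are $\theta_0$ and a collection consisting of $\Theta_0=\{0\}$ and at most $e^{Ld}$ models of dimension $d+1$, such that $\beta_0^2=\gamma d$, $\beta_k^2=\beta^2d$ for $k\ne0$, and*

$$\mathrm P\Big(\min_{k\ne0}G_k\le G_0-c_1d,\quad\min_{k\ne0}nR_k\ge c_0d\Big)\to1\qquad(D\to\infty).\tag{6.1}$$

*If $\Lambda'(t_*)=0$, the models are coordinate subspaces.*

**Proof:** Either $\Lambda'(t_*)=0$, or $\Lambda'(t_*)>0$ and $t_*=1/(2\omega)$. Put $\beta=\sqrt{\Lambda'(t_*)}$. For independent standard normal vectors $\xi$ and $\xi'$, let $U=\beta^2-2\beta w^T\xi'+\xi^TM\xi$. Then

$$\kappa(t)=\log\mathrm Ee^{-tU}=-\Lambda(t)-\beta^2t(1-2\omega t).$$

In both cases $\kappa'(t_*)=0$ and $\kappa(t_*)=-L^*$.

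Since $\kappa''>0$, the function $-\kappa'(t)$ decreases strictly through $0$ at $t_*$, while $t\kappa'(t)-\kappa(t)$ increases strictly through $L^*$. Take $t$ slightly below $t_*$ if $\gamma>0$, and slightly above $t_*$ if $\gamma=0$. Then Lemma 6.1 applies with some $\gamma'<\gamma$, and provides $J$ and $\mathcal C_d$.

Label $2Jd+1$ of the standard basis vectors of $\mathbb R^D$ as $e_*$, $e_{ij}$ and $e_{ij}'$, with $i\le d$ and $j\le J$. Let $\xi_*$, $\xi_{ij}$ and $\xi_{ij}'$ be the corresponding noise vectors in $\mathbb R^n$. Take $\theta_0=\sqrt{\gamma d/n}\,e_*$, and for $k=(j_1,\ldots,j_d)\in\mathcal C_d$ take

$$\Theta_k=\frac\beta{\sqrt n}\sum_{i=1}^de_{ij_i}'+\operatorname{span}\{e_*,e_{1j_1},\ldots,e_{dj_d}\}.$$

The variables $U_{ij}=\beta^2-2\beta w^T\xi_{ij}'+\xi_{ij}^TM\xi_{ij}$ are i.i.d. copies of $U$. By Lemma 2.1,

$$G_0=\gamma d+2\sqrt{\gamma d}\,w^T\xi_*,\qquad G_k=\xi_*^TM\xi_*+\sum_{i=1}^dU_{ij_i}.$$

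So the first inequality in (6.1) holds with probability tending to one, for $c_1=(\gamma-\gamma')/2$.

For $k\ne0$ we have $nR_k\ge\sum_i(g^T\xi_{ij_i})^2$ with $\|g\|\ge1$. Chernoff's bound gives $\mathrm P(\chi_d^2\le c_0d)\le(ec_0)^{d/2}=e^{-(L+1)d}$. Hence the second inequality fails with probability at most $e^{-d}$. □

**Proof of Theorem 2.3(ii).** Apply Lemma 6.2 with $\gamma=c_0/(4A)$, or with $\gamma=0$ if $L>L^*$. On the event in (6.1) we have $\hat k\ne0$. Thus, for large $D$,

$$n\mathrm ER_{\hat k}\ge\tfrac34c_0d,\qquad nAR^*\le A(\gamma d+1)\le\tfrac12c_0d,\qquad d\ge D/(4J).$$

The assertion follows with $c=c_0/(16J)$. □

### 6.2 All subsets

Put $N=D/s\ge2$ and $h=B\psi/(B+\psi)=B(1-N^{-2/(B+2)})$. Using $1-e^{-x}\ge\frac12\min(1,x)$, we have

$$N=(1+\psi/B)^{(B+2)/2},\qquad\psi\ge h\ge\tfrac13\min(B,\log N).\tag{6.2}$$

A change of scale shows that, for $\tau>0$ and nonnegative $F$,

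$$\mathrm Ee^{-\tau^2\chi_B^2/2}F(\tau\chi_B)=(1+\tau^2)^{-B/2}\,\mathrm EF\Big(\frac{\tau\chi_B}{\sqrt{1+\tau^2}}\Big).\tag{6.3}$$

If $\tau^2\le\psi/B$, the argument of $F$ on the right has mean at most $\sqrt h$.

**Lemma 6.3** *Under $\mathrm P_\nu$ let $W$ be normal in $\mathbb R^{B+1}$, with mean $(\nu,0,\ldots,0)$ and identity covariance. Let $T:\mathbb R^{B+1}\to\mathbb R$ be measurable, with $T(by)=bT(y)$ for all $b>0$. For $\alpha,\delta\in(0,1)$ put $\nu=\alpha\sqrt\psi$ and $p=\mathrm P\big(Z+\nu<\sqrt{\alpha\psi/B}\,\chi_B\big)$, where $Z$ is standard normal and independent of $\chi_B$. Then*

$$\frac N2\,\mathrm E_0T(W)^2+\mathrm E_\nu\big(T(W)-\nu\big)^2\ge\alpha^2\psi\min\Big\{\frac{\delta^2e^{(1-\alpha)h/2}}{2\sqrt{2\pi}(1+\sqrt h)},\ (\sqrt p-\delta)_+^2\Big\}.$$

**Proof:** Put $\tau=\sqrt{\alpha\psi/B}$ and $\gamma=\delta\nu/\sqrt{\nu^2+B+1}$. Consider the cones

$$\mathcal A=\{y:|T(y)|\ge\gamma\|y\|\},\qquad\mathcal A_0=\{y:y_1\ge\tau\|(y_2,\ldots,y_{B+1})\|\}.$$

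For $y\ge0$ we have $\bar\Phi(y)\ge e^{-y^2/2}/\big(\sqrt{2\pi}(1+y)\big)$. By (6.3) and Jensen's inequality,

$$\mathrm P_0(\mathcal A_0)=\mathrm E\bar\Phi(\tau\chi_B)\ge\frac{(1+\tau^2)^{-B/2}}{\sqrt{2\pi}(1+\sqrt h)}.$$

First suppose that $\mathrm P_0(\mathcal A)\ge\mathrm P_0(\mathcal A_0)$. The norm and the direction of $W$ are independent under $\mathrm P_0$, and $\nu^2\le B\tau^2$. Hence

$$\mathrm E_0T^2\ge\gamma^2(B+1)\mathrm P_0(\mathcal A)\ge\frac{\delta^2\nu^2(1+\tau^2)^{-(B+2)/2}}{\sqrt{2\pi}(1+\sqrt h)}.$$

By (6.2),

$$N(1+\tau^2)^{-(B+2)/2}=\big(1-(1-\alpha)h/B\big)^{-(B+2)/2}\ge e^{(1-\alpha)h/2}.$$

This gives the first term of the minimum.

Next suppose that $\mathrm P_0(\mathcal A)<\mathrm P_0(\mathcal A_0)$. The likelihood ratio of the direction $W/\|W\|$ at a unit vector $y$ is $\mathrm E\exp(\nu\chi_{B+1}y_1-\nu^2/2)$, which increases in $y_1$. By the Neyman–Pearson lemma $\mathcal A_0$ is most powerful at its level among cones. Therefore $\mathrm P_\nu(\mathcal A^c)\ge\mathrm P_\nu(\mathcal A_0^c)=p$. The triangle inequality in $L_2(\mathrm P_\nu)$ gives

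$$\big\|(\nu-T)1_{\mathcal A^c}\big\|_2\ge\nu\sqrt p-\gamma\big(\mathrm E_\nu\|W\|^2\big)^{1/2}=\nu(\sqrt p-\delta).$$

This gives the second term. □

**Proof of Theorem 4.1.** Let $x_j\in\mathbb R^n$ collect the $j$th coordinates of the observations. Up to a term that does not depend on $I$, the criterion (1.1) for the subset $I$ is $n^{-1}\sum_{j\in I}x_j^TMx_j$. Almost surely, coordinate $j$ is selected if and only if $x_j^TMx_j<0$.

*Lower bound.* The first quantity in (1.2) dominates the second, so it suffices to treat the last two. In both cases $\sqrt n$ times the $j$th coordinate of the final estimator is

$$T=(g^Tx_j)\,1\{x_j^TMx_j<0\}.$$

This is positively homogeneous. It depends only on the projection of $x_j$ onto the span of $u$ and the splits, which has dimension at most $B+1$. Take an orthonormal basis of the span starting with $u$, and append independent standard normal coordinates if necessary. Then we are in the setting of Lemma 6.3, with first mean coordinate $\sqrt n\theta_{0j}$.

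Let $s$ coordinates of $\theta_0$ equal $\alpha\sqrt{\psi/n}$, and let the other $D-s\ge sN/2$ vanish. Then $n\rho/s$ is at least the bound of the lemma.

For $\alpha=1/2$, the Paley–Zygmund inequality gives $p\ge\frac12\mathrm P(\chi_B^2\ge B/2)\ge1/24$. With $\delta=1/10$ both terms of the minimum exceed a universal positive constant. This proves (i). If $\min(B,N)\to\infty$ with $\alpha$ and $\delta$ fixed, then $h$ and $\psi$ tend to infinity by (6.2), and $p\to1$. The bound becomes $\big(\alpha^2(1-\delta)^2+o(1)\big)\psi$. Now let $\alpha\uparrow1$ and $\delta\downarrow0$.

*Upper bound.* Let $m$ be the least prime with $m\ge\psi+1$. Then $m\le2(\psi+1)$ by Bertrand's postulate, and $m/\psi\to1$ as $\psi\to\infty$ by the prime number theorem. Let $q$ be the least integer with $(m^q-1)/(m-1)\ge B$, and put $n_0=m^q\le m^2B$.

Label the observations by the points of the vector space $\mathbb F_m^q$, using each label equally often. Choose $B$ distinct hyperplanes through the origin. Let the $b$th training sample consist of the observations with labels in the $b$th hyperplane, and give the splits equal weight. Each training sample has size $n/m$, and any two have $n/m^2$ observations in common. It follows that

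$$a_b^0=u+\sqrt{m-1}\,u_b,\qquad a_b^1=u-u_b/\sqrt{m-1},$$

where $u,u_1,\ldots,u_B$ are orthonormal.

Fix a coordinate $j$. Put $\nu=\sqrt n\theta_{0j}$, $z=u^Tx_j$, $y_b=u_b^Tx_j$ and $\sigma^2=B^{-1}\sum_by_b^2$. Then $z\sim N(\nu,1)$ is independent of $B\sigma^2\sim\chi_B^2$, and

$$x_j^TMx_j=\frac{m^2\sigma^2}{m-1}-\frac1B\sum_b\Big(z-\frac{y_b}{\sqrt{m-1}}\Big)^2.$$

By the triangle inequality in $\mathbb R^B$, selection implies $|z|>\sqrt{m-1}\,\sigma$, and non-selection implies $|z|\le(m+1)\sigma/\sqrt{m-1}$.

For each choice in (1.2), a selected coordinate contributes at most $\big(|z-\nu|+\sqrt{m-1}\,\sigma\big)^2$ to $nR_{\hat k}$. A coordinate that is not selected contributes $\nu^2$. In either case the contribution is at most $\big(|z-\nu|+(m+1)\sigma/\sqrt{m-1}\big)^2$, whose mean is at most $\big(1+(m+1)/\sqrt{m-1}\big)^2$.

If $\nu=0$, the contribution is also at most $4z^21\{|z|>\tau\chi_B\}$, where $\chi_B=\sqrt B\,\sigma$ and $\tau^2=\psi/B$. We have $\mathrm Ez^21\{|z|>y\}\le(1+y)e^{-y^2/2}$ for $y\ge0$. By (6.3) and (6.2), the mean contribution is then at most

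$$4(1+\psi/B)^{-B/2}(1+\sqrt h)=\frac{4\psi(1+\sqrt h)}{Nh}.$$

Summing over at most $s$ nonzero and at most $sN$ zero coordinates gives

$$\frac{n\rho}s\le\Big(1+\frac{m+1}{\sqrt{m-1}}\Big)^2+4\psi\,\frac{1+\sqrt h}h.$$

By (6.2) this is at most a universal multiple of $\psi$, and it equals $(1+o(1))\psi$ as $\min(B,N)\to\infty$. □

### 6.3 Regression

In this subsection $M$, $H$ and $w$ are those of the pattern, and $\lesssim$ hides constants that depend on $V$ only.

**Lemma 6.4** *Let $\mathcal W$ be finite-dimensional and $\eta$-balanced, with $\eta\le1/2$. Given the design, there are independent standard normal vectors $Z_1,\ldots,Z_V$ in $\mathcal W$ such that, for every model with $\Theta_k-\theta_0\subset\mathcal W$,*

$$|G_k-G_k^\circ|+|nR_k-nR_k^\circ|\lesssim\eta\Big(\beta_k^2+\sum_l\|Z_l\|^2\Big).$$

*Here $G_k$ is $n$ times the criterion centered at $\theta_0$, and $G_k^\circ$ and $nR_k^\circ$ are the right sides of (2.2) with $\xi_j=(e_j^TZ_l)_{l\le V}$.*

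**Proof:** Identify $\mathcal W$ with Euclidean space through a vector $\phi$ of orthonormal basis functions. Put

$$\Gamma_l=\frac Vn\sum_{i\in F_l}\phi(X_i)\phi(X_i)^T,\qquad\zeta_l=\sqrt{\frac Vn}\sum_{i\in F_l}\varepsilon_i\phi(X_i),\qquad Z_l=\Gamma_l^{-1/2}\zeta_l.$$

The $Z_l$ are independent and standard normal given the design, and $\|\Gamma_l-I\|\le\eta$ in operator norm. For a nonempty set $\mathcal T$ of folds, let $\Gamma_{\mathcal T}$ be the average of the $\Gamma_l$ over $\mathcal T$. Let $\zeta_{\mathcal T}$ and $Z_{\mathcal T}$ be $\sqrt V$ times the corresponding averages. For $\theta=\theta_0+f/\sqrt n$, the mean of $n\big((Y_i-\theta(X_i))^2-\varepsilon_i^2\big)$ over these folds is

$$f^T\Gamma_{\mathcal T}f-2f^T\zeta_{\mathcal T}.\tag{6.4}$$

Let $Q$ be the projection onto the linear space parallel to $\Theta_k$. Over the model, (6.4) is minimized by

$$f_{\mathcal T}=\beta_ke_0+(Q\Gamma_{\mathcal T}Q)^{-1}Q(\zeta_{\mathcal T}-\beta_k\Gamma_{\mathcal T}e_0),$$

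where the inverse is taken on the range of $Q$. Replacing every $\Gamma$ by $I$ and every $\zeta$ by $Z$ turns $f_{\mathcal T}$ into $f_{\mathcal T}^\circ=\beta_ke_0+QZ_{\mathcal T}$. As in Lemma 2.1, the same replacement turns $G_k$ and $R_k$ into $G_k^\circ$ and $R_k^\circ$.

Put $\Delta^2=\beta_k^2+\sum_l\|Z_l\|^2$. We have $\|\zeta_{\mathcal T}-Z_{\mathcal T}\|\lesssim\eta\Delta$. Since $Qe_0=0$, we have $\|Q\Gamma_{\mathcal T}e_0\|\le\eta$. The inverse above is within $2\eta$ of the identity. Therefore $\|f_{\mathcal T}-f_{\mathcal T}^\circ\|\lesssim\eta\Delta$, while $\|f_{\mathcal T}^\circ\|+\|Z_{\mathcal T}\|\lesssim\Delta$. Insert these bounds in (1.2), and in (6.4) for the test folds, and average over the splits. □

**Proof of Theorem 5.1.** (i) Choose $0<t<1/(2\omega)$ and $L'$ with $L<L'<\Lambda(t)$. For each $k$ apply Lemma 6.4 to the span of $\Theta_k-\theta_0$, for which $\sum_l\|Z_l\|^2=\sum_{j\ge0}\|\xi_j\|^2$. Note that $\|H\|\le\mu\le V$. Given $\delta>0$, we can therefore choose $A$ large and $\eta$ small so that, for all $k$,

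$$\frac{nR_k}A-G_k\le\delta\Big(\beta_k^2+\sum_{j\ge0}\|\xi_j\|^2\Big)-G_k^\circ.$$

For small $\delta$, Gaussian integration then bounds $\mathrm E_\varepsilon e^{t(nR_k/A-G_k)}$ by

$$(1-2t\delta)^{-V/2}\exp\Big[-t\beta_k^2\Big(1-\delta-\frac{2t\omega}{1-2t\delta}\Big)\Big]\det\big(I+2t(M-\delta I)\big)^{-d_k/2}.$$

This is at most $2e^{-L'd_k}$ if $\delta$ is small enough, depending only on $t$, $L'$ and the pattern. The lemma also gives $\mathrm E_\varepsilon G_k\lesssim\beta_k^2+d_k+1$. Take conditional expectations in (2.4), use $\sum_ke^{-L'd_k}\le1/(1-e^{L-L'})$, and enlarge $A$.

(ii) Identify $\mathcal W$ with $\mathbb R^D$, and take $\theta_0$ and the collection from the proof of Theorem 2.3(ii). These do not depend on the design points. Apply Lemma 6.4 to all of $\mathcal W$. Given the design, the variables $(G_k^\circ,R_k^\circ)_{k\in\mathcal K}$ have the same joint distribution as in the mean problem, so they satisfy (6.1). Also $\sum_l\|Z_l\|^2\le2VD\le8VJd$ with probability tending to one, and $\beta_k^2\le(\gamma+\beta^2)d$ for every $k$.

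We can thus fix $\eta$, independently of $n$ and $D$, so that on this event all errors in Lemma 6.4 are at most $\min(c_1/3,c_0/8)\,d$. For large $D$ it follows that $\hat k\ne0$ and $nR_{\hat k}\ge\frac78c_0d$, with conditional probability at least $7/8$. Hence $n\mathrm E_\varepsilon R_{\hat k}\ge\frac34c_0d$, and the proof ends as that of Theorem 2.3(ii). □
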